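# An Averaged Continuation Method with Cube-Root Newton Complexity for Strongly Monotone Polynomial Variational Inequalities of Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality problem VIP$(X,F)$, where $X\subseteq R^n$ is closed and convex and $F$ is a polynomial map of fixed degree which is strongly monotone on all of $R^n$. We give a deterministic continuation method whose parameter is a covariance matrix. Its perturbed problems replace $F$ by a Gaussian average of its values at feasible and infeasible points. A Newton step evaluates one such average and its Jacobian, and solves one affine variational inequality over $X$. In exact arithmetic the method needs $O(n^{1/3})$ steps, up to factors logarithmic in the dimension, the data and the accuracy. The exponent is $1/4$ for cubic maps, and $1/5$ for cubic maps whose Jacobian has constant skew part, which include the gradients of all strongly convex quartics. If $X$ is given by $m$ concave polynomial inequalities of fixed degree and a bound on a Lagrange multiplier is known, then $O(\sqrt m\,n^{1/3})$ linear systems suffice, again up to logarithms. Finally, for odd degree $p\geqslant3$, every deterministic method which learns $F$ only through such averages and their Jacobians needs $\Omega(n^{(p-1)/(3p+1)})$ evaluations. In this model the exponent $1/5$ is therefore exact, and $1/3$ is the least exponent valid for all fixed degrees.

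**Key words:** Variational inequality problems, Monotone polynomial map, Continuation method, Newton's method, Iteration complexity, Lower bound

## 1. Introduction

Let $X\subseteq R^n$ be a nonempty closed convex set and let $F:R^n\to R^n$. The variational inequality problem asks for a point $x^*\in X$ with

$$\text{VIP}(X,F)\qquad F(x^*)^T(x-x^*)\geqslant0\quad\text{for all }x\in X. \tag{1}$$

For $X=R^n$ this is the equation $F(x)=0$. For $F=\nabla f$ with $f$ convex, it is the minimization of $f$ over $X$. Often

$$X=\{x\mid g_i(x)\geqslant0,\ i=1,\dots,m\} \tag{2}$$

with concave functions $g_i$. We refer to [2] for applications and for the classical Newton method, which solves a sequence of affine problems over $X$.

Kanzow and Jiang [3] and Chen and Harker [4] proposed continuation methods with feasible and infeasible iterates, respectively. Jian [1] joined the two in the family

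$$F(x)-\nabla g(x)y=0,\qquad y_i>0,\qquad (g_i(x)+\varepsilon y_i)y_i=\mu, \tag{3}$$

where $\varepsilon\geqslant0$ and $\mu>0$. He assumed that $F$ is strongly monotone on the whole space and proved, under a constraint qualification, that the solutions of (3) converge as $(\varepsilon,\mu)\to0$. His analysis does not bound the number of Newton steps. Both of his test problems have polynomial data, with $F$ cubic in one and affine in the other. This raises the question of how many Newton steps such problems require, and whether monotonicity at infeasible points can be used to reduce that number.

The known results are of three kinds.

First, cutting plane methods use on the order of $n$ evaluations per digit of accuracy [7]. Slot, Steurer and Wiedmer [6] combined the ellipsoid method with new solution bounds to minimize convex polynomials over polyhedra in polynomial time.

Second, Newton-type methods for general smooth monotone maps [12, 13] have bounds involving a power of the accuracy or of a condition number. Nesterov's linear rate for convex quartics [8] also depends on a condition number.

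Third, better bounds are available under explicit structure. A smoothing Newton method has polynomial complexity for symmetric cone programs [5]. Bullins [9] obtained the exponent $1/5$ for quartics whose leading form is a given sum of fourth powers. For $\ell_d$ regression the exponent $(d-2)/(3d-2)$ is known, in the number of terms [10] and in the number of variables [11]. These regression methods put weights on the individual terms. A general convex polynomial has no such representation, and a monotone map need not even have a potential.

In this paper we show that no representation is needed. Let $F$ have degree at most $p$, where $p\geqslant3$ is a fixed odd integer, and let $J$ be its Jacobian. Put

$$\gamma=\begin{cases}1/5,&\text{if }p=3\text{ and }J(x)-J(x)^T\text{ is constant},\\ 1/4,&\text{if }p=3\text{ otherwise},\\ 1/3,&\text{if }p\geqslant5.\end{cases} \tag{4}$$

Both examples of [1] belong to the first case. We prove that, up to logarithms, $n^\gamma$ Newton steps on Gaussian averages of $F$ solve (1) for every closed convex $X$ (Theorem 2). For concave polynomial constraints with a bounded multiplier, the path (3) can be followed with about $\sqrt m\,n^\gamma$ linear systems (Theorem 3). We then prove a lower bound of order $n^{(p-1)/(3p+1)}$ for all deterministic methods which use the same information (Theorem 4).

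Several ingredients have earlier sources. Gaussian smoothing with a fixed spherical covariance was combined with acceleration in [14], and the stability of smoothed Hessians was studied in [15]. The principle that a distance $R$ can be covered with about $R^{2/3}$ local solves comes from [16]; see [12] for related acceleration of monotone problems. Our covariance update is in the spirit of Lewis's ellipsoids [18] and of the weights in [11]. The main new points are that one averaged Jacobian per stage produces a suitable ellipsoid for every strongly monotone polynomial map, and that a hard instance can be concealed exactly from Gaussian averages.

Throughout, $n\geqslant2$ and arithmetic is exact. We write $a\lesssim b$ if $a\leqslant Cb$ with $C$ depending only on $p$. The same convention applies to $O(\cdot)$ and to the word "constant". We write $\|u\|_H^2=u^THu$, and $\mathbf E$ denotes expectation.

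## 2. The averaged continuation method

We assume that $F$ is a polynomial map of degree at most $p$ and that

$$V(x,z):=(F(x)-F(z))^T(x-z)\geqslant\alpha\|x-z\|^2\quad\text{for all }x,z\in R^n,$$

with $\alpha>0$. Then (1) has a unique solution $x^*$ [2]. Let $\delta>0$ be the tolerance and let $x_0\in X$ be given. Let $\Gamma\geqslant n$ be a known upper bound on $1/\alpha$, $1/\delta$, $\|x_0\|$ and the absolute values of the coefficients of $F$. Put

$$S(x)=\tfrac12(J(x)+J(x)^T),\qquad \rho_x(u)=V(x+u,x)=\int_0^1u^TS(x+tu)u\,dt.$$

For another monotone map $G$ we write $J_G$, $S_G$ and $V_G$.

DEFINITION 1. For a positive semidefinite matrix $\Sigma$, the *Gaussian average* of $F$ is

$$F_\Sigma(x)=\mathbf E\,F(x+w),\qquad w\sim N(0,\Sigma). \tag{5}$$

The quantities $J$, $S$, $V$ of this map are denoted by $J_\Sigma$, $S_\Sigma$, $V_\Sigma$. The *perturbed problem* PVIP$(X,F,\Sigma)$ is VIP$(X,F_\Sigma)$.

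The map $F_\Sigma$ is a polynomial of degree at most $p$ and is strongly monotone with modulus $\alpha$. Hence the perturbed problem has a unique solution. That solution is feasible, although the average (5) also ranges over infeasible points. No sampling is involved, since the Gaussian mean of a monomial of fixed degree is an explicit sum of $O(1)$ products of entries of $x$ and $\Sigma$.

DEFINITION 2. A *Newton step* consists of evaluating $F_\Sigma(x)$ and $J_\Sigma(x)$ for one pair $(x,\Sigma)$ and solving at most one strongly monotone affine variational inequality over $X$. For $X=R^n$ the latter is a linear system of order $n$.

The analysis rests on the following inequality. A one-dimensional counterpart for convex polynomials is used in [6, 17].

LEMMA 1. *Let $G$ be a monotone polynomial map on $R^n$ of degree at most $p$. Let $x,u_1,u_2,u_3\in R^n$ and $Q=\{\sum_jt_ju_j\mid |t_j|\leqslant1\}$. Then*

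$$v^TS_G(z)v\lesssim\sum_{j=1}^3V_G(x+u_j,x)\quad\text{for all }z\in x+Q,\ v\in2Q. \tag{6}$$

*The same bound holds for $V_G(z,z')$ with $z,z'\in x+Q$.*

*Proof.* Let $U=(u_1,u_2,u_3)$. Replacing $G$ by $t\mapsto U^TG(x+Ut)$, we may assume that $n=3$, $x=0$ and $u_j=e_j$. The matrix polynomials $S_G$ then form a closed cone in a space of fixed finite dimension. The right side of (6) is a nonnegative linear function on this cone. By compactness, it is enough to show that it vanishes only for $S_G\equiv0$.

Suppose it vanishes. Then the polynomial $G_1(se_1)$ is constant for $s\in[0,1]$, so it equals a constant $c$ for all $s$. Monotonicity gives

$$(G_1(t)-c)(t_1-s)+\sum_{j=2}^3(G_j(t)-G_j(se_1))t_j\geqslant0\quad\text{for all }t\in R^3,\ s\in R.$$

Taking $t=\pm e_j$ shows that $G_j(se_1)$ lies between two affine functions of $s$. Hence it is affine, say with slope $\kappa_j$. The left side is now a nonnegative affine function of $s$, so its slope is zero. This means that $G_1(t)=c-\kappa_2t_2-\kappa_3t_3$, and thus $(S_G)_{11}\equiv0$. The other diagonal entries vanish for the same reason. Since $S_G\succeq0$, we get $S_G\equiv0$.

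The last assertion follows by integrating (6) along a segment. □

In particular, for any three points,

$$V_G(x,z)\lesssim V_G(x,x')+V_G(x',z). \tag{7}$$

LEMMA 2. *For all $x,z,u\in R^n$ and $K\geqslant1$,*

$$K^2\rho_x(u)\lesssim\rho_x(Ku)\lesssim K^{p+1}\rho_x(u), \tag{8}$$

$$\rho_x(u)\lesssim K^{-2}V(x,z)+K^{p-1}\rho_z(u). \tag{9}$$

*Proof.* Let $q(t)=u^TS(x+tu)u$. Lemma 1 with $u_1=Ku$ gives $K^2q(t)\lesssim\rho_x(Ku)$ on $[0,1]$, which proves the first part of (8). With $u_1=u$ it gives $q\lesssim\rho_x(u)$ on $[0,1]$. As $\deg q\leqslant p-1$, we get $q\lesssim K^{p-1}\rho_x(u)$ on $[0,K]$, which proves the second part.

Next apply Lemma 1 at the base point $z$, with $u_1=x-z$ and $u_2=Ku$. It gives $\rho_x(Ku)\lesssim V(x,z)+\rho_z(Ku)$. Now (9) follows from (8). □

LEMMA 3. *Let $\Sigma\succ0$ and $w\sim N(0,\Sigma)$. Then, with a constant $C$,*

$$W(x,\Sigma):=\mathbf E\,\rho_x(w)=\operatorname{tr}(\Sigma S_\Sigma(x)), \tag{10}$$

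$$S_\Sigma(x+u)\preceq C(1+\|u\|_{\Sigma^{-1}})^{p-1}S_\Sigma(x). \tag{11}$$

*Proof.* Formula (10) is Gaussian integration by parts. For (11), write $u=tu_0$ with $\|u_0\|_{\Sigma^{-1}}=1$. Also write $w=\xi u_0+w'$, where $\xi$ is standard normal and independent of $w'$. For any $v$, the function $q(s)=\mathbf E\,v^TS(x+su_0+w')v$ is a nonnegative polynomial of degree at most $p-1$. Since $\mathbf E|q(\xi)|$ is a norm on polynomials of that degree, all coefficients of $q$ are $O(\mathbf E\,q(\xi))$. Hence $\mathbf E\,q(t+\xi)\lesssim(1+|t|)^{p-1}\mathbf E\,q(\xi)$. □

We can now state the method. It uses constants $\eta\in(0,1/2]$ and $A\geqslant1$, which are fixed in Section 3, and the covariance update

$$\mathcal U(\Sigma,x,\nu)=\Big(\tfrac12\Sigma^{-1}+\frac{An}{\nu}S_\Sigma(x)\Big)^{-1}. \tag{12}$$

**Initiation Step.** Choose $\nu_0=\Gamma^{O(1)}$ with $\nu_0\geqslant\max\{1,V(x_0,x^*),W(x^*,I)\}$. This is possible because $\|x^*-x_0\|\leqslant\|F(x_0)\|/\alpha$. Starting from $\Sigma=I$, repeat $\Sigma:=\mathcal U(\Sigma,x_0,\nu_0)$ a total of $\lceil\log_2(\Gamma\nu_0)\rceil$ times. Call the result $\Sigma_0$ and set $k=0$.

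**Main Step.**

(1) Set $\Sigma_{k+1}=\mathcal U(\Sigma_k,x_k,\nu_k)$.

(2) Let $\bar x_{k+1}$ denote the solution of PVIP$(X,F,\Sigma_{k+1})$. By the procedure of Section 4, compute $x_{k+1}$ with

$$V_{\Sigma_{k+1}}(x_{k+1},\bar x_{k+1})\leqslant\eta\nu_k. \tag{13}$$

(3) Set $\nu_{k+1}=\nu_k/2$. If $\nu_{k+1}\leqslant\Gamma^{-3}$, return the projection of $x_{k+1}$ on $X$. Otherwise increase $k$ by one and repeat the Main Step.

## 3. The convergence of the method

We first show that $W(x^*,\Sigma)$ controls the error caused by averaging. We then show that the update (12) reduces this quantity while keeping the next solution within $O(\sqrt n)$ standard deviations of the current point.

LEMMA 4. *If $\bar x$ solves PVIP$(X,F,\Sigma)$, then for every $x$,*

$$V(x,x^*)\lesssim V_\Sigma(x,\bar x)+W(x^*,\Sigma).$$

*Proof.* Put $W^*=W(x^*,\Sigma)$. Adding the two variational inequalities gives $(F_\Sigma(\bar x)-F(x^*))^T(\bar x-x^*)\leqslant0$. Together with (9), this yields

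$$\mathbf E\,V(\bar x+w,x^*)\leqslant W(\bar x,\Sigma)\lesssim K^{-2}V(\bar x,x^*)+K^{p-1}W^*.$$

Lemma 1 at the base point $x^*$ gives $V(z,x^*)\lesssim V(z+w,x^*)+\rho_{x^*}(w)$ for every $z$. Take $z=\bar x$, take expectations, and let $K$ be a large constant. We obtain $V(\bar x,x^*)\lesssim W^*$, and hence $\mathbf E\,V(\bar x+w,x^*)\lesssim W^*$.

Now take $z=x$ and use (7):

$$V(x,x^*)\lesssim V(x+w,\bar x+w)+V(\bar x+w,x^*)+\rho_{x^*}(w).$$

Taking expectations proves the lemma. □

LEMMA 5. *Suppose $V(x,x^*)\leqslant\nu$ and $W(x^*,\Sigma)\leqslant\nu$, and let $\Sigma_+=\mathcal U(\Sigma,x,\nu)$.*

(i) *There is a constant $C_1$, independent of $A$, such that every $z$ with $V(z,x^*)\leqslant\nu$ satisfies*

$$\|z-x^*\|^2_{\Sigma_+^{-1}}\leqslant\tfrac12\|z-x^*\|^2_{\Sigma^{-1}}+C_1An. \tag{14}$$

(ii) *If $A$ is large enough in terms of $p$ and $\eta$, then $W(x^*,\Sigma_+)\leqslant\eta\nu$.*

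*Proof.* Let $w\sim N(0,\Sigma)$. Apply Lemma 1 at $x^*$ with $u_1=x-x^*$, $u_2=w$ and $u_3=z-x^*$. Taking expectations gives

$$u_3^TS_\Sigma(x)u_3\lesssim\nu,\qquad \mathbf E\,V(x+w,x^*)\lesssim\nu.$$

The first bound proves (i).

Since $\Sigma_+/2\preceq\Sigma$, we can write $w=w_1+w_2$ with independent centered Gaussian vectors, where $w_1\sim N(0,\Sigma_+/2)$. Integration by parts in $w_1$ gives

$$\mathbf E\,\rho_{x+w}(-w_1)=\mathbf E\,(F(x+w)-F(x+w_2))^Tw_1=\tfrac12\operatorname{tr}(\Sigma_+S_\Sigma(x))\leqslant\frac{\nu}{2A}.$$

The last step uses $S_\Sigma(x)\preceq\frac{\nu}{An}\Sigma_+^{-1}$. By (8), and by (9) with the points $x^*$ and $x+w$,

$$W(x^*,\Sigma_+)\lesssim\mathbf E\,\rho_{x^*}(-w_1)\lesssim(K^{-2}+K^{p-1}/A)\,\nu.$$

Choosing first $K$ and then $A$ large proves (ii). □

THEOREM 1. *There are constants $\eta$, $A$ and $B$ such that, for all $k$,*

$$V(x_k,x^*)\leqslant\nu_k,\qquad W(x^*,\Sigma_k)\leqslant\nu_k,\qquad \|x_k-\bar x_{k+1}\|_{\Sigma_{k+1}^{-1}}\leqslant2\sqrt{Bn}. \tag{15}$$

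*The method stops after $O(\log\Gamma)$ Main Steps and returns a point of $X$ within distance $\delta$ of $x^*$.*

*Proof.* Let $C\geqslant1$ be the constant of Lemma 4. Put $\eta=1/(4C)$, choose $A$ by Lemma 5(ii), and put $B=2C_1A+1$. We prove by induction the first two bounds in (15), together with the implication

$$V(z,x^*)\leqslant\nu_k\ \Longrightarrow\ \|z-x^*\|^2_{\Sigma_k^{-1}}\leqslant Bn. \tag{16}$$

During the Initiation Step, Lemma 5(ii) preserves $W(x^*,\Sigma)\leqslant\nu_0$. If $V(z,x^*)\leqslant\nu_0$, then $\|z-x^*\|^2\leqslant\Gamma\nu_0$. Repeated use of (14) therefore gives (16) for $k=0$.

Assume the assertions for $k$. Lemma 5(ii) gives $W(x^*,\Sigma_{k+1})\leqslant\eta\nu_k\leqslant\nu_{k+1}$. By Lemma 4 and (13), both $V(x_{k+1},x^*)$ and $V(\bar x_{k+1},x^*)$ are at most $2C\eta\nu_k=\nu_{k+1}$. By (14), every $z$ with $V(z,x^*)\leqslant\nu_k$ satisfies $\|z-x^*\|^2_{\Sigma_{k+1}^{-1}}\leqslant Bn$. This proves (16) for $k+1$. Applied to $z=x_k$ and $z=\bar x_{k+1}$, it also proves the third bound in (15).

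At termination, $\|x_{k+1}-x^*\|^2\leqslant\nu_{k+1}/\alpha\leqslant\delta^2$. Projection on $X$ does not increase this distance. □

## 4. Solving PVIP$(X,F,\Sigma)$ by Newton steps

Fix $k$ and put $\Sigma=\Sigma_{k+1}$. We pass to the scaled problem VIP$(Y,G)$, where

$$G(h)=\frac{n}{\nu_k}\Sigma^{1/2}F_\Sigma(x_k+\Sigma^{1/2}h),\qquad Y=\Sigma^{-1/2}(X-x_k).$$

By (15), its solution $\bar h$ satisfies $\|\bar h\|\leqslant R:=2\sqrt{Bn}$. Condition (13) asks for a point $h$ with $V_G(h,\bar h)\leqslant\eta n$.

LEMMA 6. *With a constant $C$,*

$$S_G(h+u)\preceq C(1+\|u\|)^{p-1}S_G(h),\qquad S_G(0)\preceq CnI. \tag{17}$$

*If $p=3$, then also*

$$S_G(h+u)\preceq2S_G(h)+4\|u\|^2I. \tag{18}$$

*Proof.* The first bound is (11). By (10), (9) and (15), $\operatorname{tr}S_G(0)=(n/\nu_k)W(x_k,\Sigma)\lesssim n$, which gives the second.

Let $p=3$, and let $S^{(2)}$ be the homogeneous quadratic part of $S$. For each $v$, the form $u\mapsto v^TS^{(2)}(u)v$ is positive semidefinite. Moreover, $uu^T\preceq\|u\|^2_{\Sigma_k^{-1}}\Sigma_k$, and $S_{\Sigma_k}(x_k)=S(x_k)+\mathbf E\,S^{(2)}(w)$ for $w\sim N(0,\Sigma_k)$. Hence, by (12),

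$$S^{(2)}(u)\preceq\|u\|^2_{\Sigma_k^{-1}}S_{\Sigma_k}(x_k)\preceq2\|u\|^2_{\Sigma^{-1}}\frac{\nu_k}{n}\Sigma^{-1}.$$

Now (18) follows after scaling from the identity $S_\Sigma(x+u)+S_\Sigma(x-u)=2S_\Sigma(x)+2S^{(2)}(u)$. □

All the subproblems below have the form

$$0\in G(z)+M(z)+\theta z,\qquad\theta>0. \tag{19}$$

Here $M$ is the sum of an affine map with skew-symmetric linear part and the normal cone of an invertible affine image of $X$. The Newton iterate $z^+$ of a point $z$, which may be infeasible, is defined by

$$0\in G(z)+J_G(z)(z^+-z)+M(z^+)+\theta z^+. \tag{20}$$

After a change of variables, this is one Newton step in the sense of Definition 2.

Let $\bar z$ solve (19), and put $H=S_G(\bar z)+\theta I$. We call a radius $r$ *admissible* if

$$C_0^{-1}H\preceq S_G(z)+\theta I\preceq C_0H\quad\text{whenever }\|z-\bar z\|\leqslant r.$$

By Lemma 6, the constant $C_0$ can be fixed so that the following hold.

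(a) The radius $r=1$ is always admissible.

(b) If $p=3$, every $r\leqslant\sqrt\theta$ is admissible.

(c) If $\|\bar z\|$ and $r$ are $O(R)$, and $\theta$ exceeds a suitable constant power of $n$, then $r$ is admissible and $H\preceq2\theta I$.

The next lemma bounds the second derivative through the symmetric part of the Jacobian alone. A related estimate, and a Newton continuation based on it, appear in [13].

LEMMA 7. *If $r$ is admissible and $\|z-\bar z\|\leqslant r/2$, then*

$$\frac{\|z^+-\bar z\|_H}{r\sqrt\theta}\lesssim\Big(\frac{\|z-\bar z\|_H}{r\sqrt\theta}\Big)^2. \tag{21}$$

*Proof.* Let $\|z'-\bar z\|\leqslant r/2$. The polynomial $t\mapsto a^TS_G(z'+tc)b$ is bounded in absolute value by $C_0\|a\|_H\|b\|_H$ when $|t|\|c\|\leqslant r/2$. Its degree is at most $p-1$, so

$$|a^T\partial_cS_G(z')b|\lesssim\frac{\|a\|_H\|b\|_H\|c\|}{r}\leqslant\frac{\|a\|_H\|b\|_H\|c\|_H}{r\sqrt\theta}.$$

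Put $a=z^+-\bar z$ and $e=\bar z-z$. The symmetry of second derivatives gives

$$a^TG''(z')[e,e]=2a^T\partial_eS_G(z')e-e^T\partial_aS_G(z')e.$$

From (19), (20), the monotonicity of $M$ and Taylor's formula, we therefore obtain

$$C_0^{-1}\|a\|_H^2\leqslant a^T(S_G(z)+\theta I)a\leqslant a^T\big(G(\bar z)-G(z)-J_G(z)e\big)\lesssim\frac{\|a\|_H\|e\|_H^2}{r\sqrt\theta}.\qquad\Box$$

LEMMA 8. *Consider (19) with $\theta=\lambda$, where $1\lesssim\lambda\leqslant n^{O(1)}$. Put $r=\sqrt\lambda$ if $p=3$, and $r=1$ otherwise. Suppose that the solution and a given point $\hat z$ have norm $O(R)$, and let $D$ be their distance. For any constant $b$, the solution can be computed to within $2^{-n^b}$ in $O((1+D/r)\log n)$ Newton steps, without knowing $D$.*

*Proof.* For $\theta\geqslant\lambda$, let $z^\theta$ solve

$$0\in G(z)+M(z)+\lambda z+(\theta-\lambda)(z-\hat z),$$

and put $H_\theta=S_G(z^\theta)+\theta I$. This problem has the form (19), and $r$ is admissible for it. For $\theta>\lambda$, monotonicity gives $(z^\theta-\hat z)^T(z^\theta-z^\lambda)\leqslant0$. Thus $\|z^\theta-\hat z\|\leqslant D$.

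We maintain a point $z$ with $\|z-z^\theta\|_{H_\theta}\leqslant cr\sqrt\theta$, where $c$ is a small constant. To start, take $\theta=n^{O(1)}$ so large that (c) applies with a radius equal to a large multiple of $R$. By Lemma 7, Newton's method then converges quadratically from $\hat z$, and $O(\log n)$ steps give the required $z$.

Given $z$ and $\theta$, put

$$\theta'=\max\Big\{\lambda,\ \theta\Big(1-\frac{cr}{r+\|z-\hat z\|}\Big)\Big\},\qquad u=z^\theta-z^{\theta'}.$$

Lemma 1 and the two inclusions give

$$\|u\|^2_{H_{\theta'}}\lesssim V_G(z^\theta,z^{\theta'})+\theta'\|u\|^2\leqslant(\theta-\theta')\|z^\theta-\hat z\|\,\|u\|\leqslant cr\theta\|u\|.$$

Since $\theta\leqslant2\theta'$, we get $\|u\|_{H_{\theta'}}\lesssim cr\sqrt{\theta'}$. For small $c$ this implies $\|u\|\leqslant r$, and so $H_{\theta'}\preceq C_0H_\theta$. Hence $\|z-z^{\theta'}\|_{H_{\theta'}}\lesssim cr\sqrt{\theta'}$. By (21), one Newton step reduces this to $O(c^2)r\sqrt{\theta'}$, which restores the invariant when $c$ is small.

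As $\|z-\hat z\|\leqslant D+r$, the value $\lambda$ is reached after $O((1+D/r)\log n)$ steps. A further $O(\log n)$ steps give the stated accuracy, by (21). □

It remains to arrange the subproblems so that their solutions are easy to predict. Let $\mathcal N_Y$ be the normal cone of $Y$. For $s>0$, let $h_s$ solve $0\in G(h)+\mathcal N_Y(h)+sh$. Monotonicity gives $V_G(h_s,\bar h)\leqslant s\,h_s^T(\bar h-h_s)$. Therefore $\|h_s\|\leqslant R$ and $V_G(h_s,\bar h)\leqslant sR^2$.

Let $s_*>0$ be a constant. By (17), there is $\zeta=n^{-O(1)}\leqslant1/n$ such that $\|h-h_s\|\leqslant\zeta$ implies $V_G(h,h_s)\leqslant s_*$. By (7),

$$s\geqslant s_*,\quad\|h-h_s\|\leqslant\zeta\quad\Longrightarrow\quad V_G(h,\bar h)\lesssim sR^2, \tag{22}$$

with an implied constant independent of $s_*$. Fix $s_*$ so small that, for $s=s_*$, this gives $V_G(h,\bar h)\leqslant\eta n$.

LEMMA 9. *Let $s_*\leqslant s\leqslant n^{O(1)}$, and let $z_0$ be given with $\|z_0-h_{2s}\|\leqslant\zeta$. Then $O(n^\gamma\log^2n)$ Newton steps give a point within distance $\zeta$ of $h_s$.*

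*Proof.* Put $L=\lceil n^\gamma\rceil$. We describe two recursions, first with exact subproblem solutions. In each, $z_{j+1}$ solves a problem of the form (19) and has a prediction $\hat z_j$. We shall show that the errors $D_j=\|z_{j+1}-\hat z_j\|$ satisfy

$$\sum_jD_j^2\lesssim R^2/L^2. \tag{23}$$

*Case 1: $\gamma=1/3$ or $\gamma=1/4$.* Define $z_{j+1}=\mathcal R(z_j)$ by

$$0\in G(z_{j+1})+\mathcal N_Y(z_{j+1})+sz_{j+1}+sL(z_{j+1}-z_j).$$

This is (19) with parameter $\lambda=s(L+1)$. The resolvent $\mathcal R$ is firmly nonexpansive, and it contracts distances to $h_s$ by the factor $L/(L+1)$.

Since $-sh_{2s}\in(G+\mathcal N_Y+sI)(h_{2s})$, we have $\|\mathcal R(h_{2s})-h_{2s}\|\leqslant R/L$. Thus $\|z_1-z_0\|\leqslant R/L+\zeta\lesssim R/L$. Take $\hat z_0=z_0$ and $\hat z_j=2z_j-z_{j-1}$ for $j\geqslant1$. Firm nonexpansiveness gives

$$D_j^2\leqslant\|z_j-z_{j-1}\|^2-\|z_{j+1}-z_j\|^2\qquad(j\geqslant1),$$

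and summation proves (23).

*Case 2: $\gamma=1/5$.* Averaging and scaling keep the skew part of the Jacobian constant. So $G(h)=\nabla f(h)+Zh$, where $f$ is convex and the skew-symmetric matrix $Z$ is known from any one Jacobian. We use an accelerated proximal recursion; compare [19, 20]. Let $v_0=z_0$ and

$$\begin{aligned}&v_{j+1}=z_{j+1}+L(z_{j+1}-z_j),\\ &0\in\nabla f(z_{j+1})+Zv_{j+1}+\mathcal N_Y(v_{j+1})+sv_{j+1}+sL(v_{j+1}-v_j).\end{aligned} \tag{24}$$

In the unknown $z_{j+1}$, this is (19) with parameter $\lambda=s(L+1)^2$. Put

$$\varphi(z)=f(z)-f(h_s)-\nabla f(h_s)^T(z-h_s),\qquad\Lambda_j=\varphi(z_j)+\frac s2\|v_j-h_s\|^2.$$

Convexity gives $\nabla\varphi(z_{j+1})^T(v_{j+1}-h_s)\geqslant(L+1)\varphi(z_{j+1})-L\varphi(z_j)$. Subtract the inclusion for $h_s$ from (24) and multiply by $v_{j+1}-h_s$. We obtain

$$(L+1)\Lambda_{j+1}+\frac{sL}2\|v_{j+1}-v_j\|^2\leqslant L\Lambda_j.$$

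By (7) and (22), $\varphi(z_0)\leqslant V_G(z_0,h_s)\lesssim sR^2$, so $\Lambda_0\lesssim sR^2$. Hence

$$\|v_j-h_s\|^2\lesssim R^2\Big(\frac L{L+1}\Big)^j,\qquad\sum_j\|v_{j+1}-v_j\|^2\lesssim R^2.$$

The prediction $\hat z_j=(v_j+Lz_j)/(L+1)$ has error $D_j=\|v_{j+1}-v_j\|/(L+1)$. This proves (23).

*The number of steps.* In both cases all points have norm $O(R)$. After $O(L\log n)$ iterations, the point $z_j$ in Case 1, or $v_j$ in Case 2, is within $\zeta/2$ of $h_s$. Over these iterations, (23) and the Cauchy–Schwarz inequality give

$$\sum_j(1+D_j/r)\lesssim\Big(1+\frac{R}{rL^{3/2}}\Big)L\log n.$$

For $\gamma=1/3$, $1/4$ and $1/5$, the radius $r$ of Lemma 8 is at least a constant times $1$, $\sqrt L$ and $L$, respectively. Since $R\lesssim\sqrt n$, we have $R\lesssim rL^{3/2}$ in each case. Lemma 8 now gives the stated count.

*Inexact subproblems.* In Case 1 the recursion is nonexpansive. In Case 2, the inclusion (24) is strongly monotone in $v_{j+1}$ with modulus $s(L+1)$. Also, by (17), $\nabla f$ has Lipschitz constant $n^{O(1)}$ on the region in question. So one iteration magnifies small errors by at most $n^{O(1)}$, and the whole recursion by at most $n^{O(L\log n)}$. With a suitable constant $b$ in Lemma 8, the computed sequence stays within $\zeta/2$ of the exact one. The prediction errors change by $O(\zeta)$, which does not affect the count. □

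THEOREM 2. *Let $X$ be nonempty, closed and convex. Let $F$ be a polynomial map of degree at most $p$, strongly monotone on $R^n$. Then the method finds a point of $X$ within distance $\delta$ of $x^*$ in*

$$O(n^\gamma\log^3n\,\log\Gamma)$$

*Newton steps, where $\gamma$ is given by (4).*

*Proof.* In each Main Step, begin with $s=2^js_*=n^{O(1)}$ so large that (c) applies with a large multiple of $R$. By Lemma 7, Newton's method started at $0$ finds $h_s$ to within $\zeta$ in $O(\log n)$ steps. Then apply Lemma 9 a total of $j=O(\log n)$ times to reach $s_*$. By (22), the resulting point satisfies (13). There are $O(\log\Gamma)$ Main Steps by Theorem 1, and the Initiation Step uses $O(\log\Gamma)$ evaluations. □

REMARK 1. Let $X=R^n$, and let $F$ have $\tau$ monomials. Then $F_\Sigma$ and $J_\Sigma$ can be evaluated in $O(\tau+n^2)$ operations. The scaling by $\Sigma^{1/2}$ need not be carried out, since one can work in the norm $\|\cdot\|_{\Sigma^{-1}}$. If matrix inversion costs $O(n^\omega)$, the total cost is $n^\gamma(\tau+n^\omega)$ arithmetic operations, up to logarithms. The cutting plane method of [7] gives $n\tau+n^3$ for convex minimization.

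## 5. Concave polynomial constraints

An affine problem over a set of the form (2) can itself be hard. In this section we use Jian's path (3) to reduce all the work to linear systems.

Assume that the $g_i$ are polynomials of degree at most $p+1$, concave on $R^n$. Assume also that $x^*$ has a Lagrange multiplier $y^*$. Let $\Gamma$ also bound $m$, $\|y^*\|$ and the absolute values of the coefficients of $g$. No feasible point needs to be given. After multiplying $g$ by $\Gamma$, we may assume that $\|y^*\|\leqslant1$. With $\varepsilon=\mu$, the system (3) becomes

$$F(x)-\nabla g(x)y=0,\qquad g_i(x)=\psi(y_i):=\mu(1/y_i-y_i),\qquad y_i>0. \tag{25}$$

The function $\psi^{-1}$ is positive and decreasing on $R$. So eliminating $y$ adds the gradient of a convex function to $F$, and (25) has a unique solution $(x_\mu,y_\mu)$.

Let $V_i=V_{-\nabla g_i}$ and $\mathcal V_\mu=V+\sum_iy_{\mu i}V_i$. We measure the distance to the path by

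$$\Delta_\mu(x,y)^2=\frac1\mu\mathcal V_\mu(x,x_\mu)+\sum_i(1+y_{\mu i}^{-2})(y_i-y_{\mu i})^2.$$

The next lemma refines the argument of [1, Lemma 3].

LEMMA 10. *For every $\mu>0$,*

$$\|y_\mu\|\leqslant2\sqrt m,\qquad\alpha\|x_\mu-x^*\|^2\leqslant2m\mu. \tag{26}$$

*If $\kappa>0$ is small enough, $\mu'=(1-\kappa/\sqrt m)\mu$ and $\Delta_\mu(\bar x,\bar y)\leqslant\kappa$, then $\Delta_{\mu'}(\bar x,\bar y)\lesssim\kappa$.*

*Proof.* Put $b_i(x',x)=g_i(x)+\nabla g_i(x)^T(x'-x)-g_i(x')$. This equals $\int_0^1(1-t)q(t)\,dt$ for a nonnegative polynomial $q$ of degree at most $p-1$ with $\int_0^1q=V_i(x,x')$. By equivalence of norms, $V_i(x,x')\lesssim b_i(x',x)$.

If $(x,y)$ and $(x',y')$ both satisfy the first equation of (25), then

$$V(x,x')+\sum_i\big(y_ib_i(x',x)+y_i'b_i(x,x')\big)=(y-y')^T(g(x)-g(x')). \tag{27}$$

Take $(x,y)=(x_\mu,y_\mu)$ and $(x',y')=(x^*,y^*)$. The right side is at most $\mu(m-\|y\|^2+\|y\|)$, and the left side is at least $\alpha\|x-x^*\|^2$. This proves (26).

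Next take $(x',y')=(x_{\mu'},y_{\mu'})$. Put $t_i=y_i'/y_i-1$ and $t^2=\sum_i(1+y_i^2)t_i^2$. The right side of (27) equals

$$-(\mu-\mu')\sum_it_i(1-y_i^2)-\mu'\sum_it_i^2\Big(\frac1{1+t_i}+y_i^2\Big).$$

By (26), this is at most $3\kappa\mu t-\mu't^2/(1+t)$. Since it is nonnegative, $t\lesssim\kappa$ for small $\kappa$. Then (27) gives $\mathcal V_{\mu'}(x_\mu,x_{\mu'})\lesssim\kappa^2\mu$. The weights in $\Delta_\mu$ and $\Delta_{\mu'}$ differ by constant factors, so (7) proves the last assertion. □

The corrector follows Robinson's idea [21] of linearizing the constraints while keeping the Lagrangian. Given $(\bar x,\bar y)$ with $\bar y>0$, put $D=\mu\operatorname{diag}(1+\bar y_i^{-2})$ and solve

$$F(x)-\nabla g(x)\bar y-\nabla g(\bar x)(y-\bar y)=0, \tag{28}$$

$$g(\bar x)+\nabla g(\bar x)^T(x-\bar x)=\psi(\bar y)-D(y-\bar y). \tag{29}$$

Eliminating $y$ leaves an equation in $x$ whose map is $F$ plus the gradient of a convex polynomial of degree at most $p+1$. Theorem 2 applies to this equation with $X=R^n$, and with the same $\alpha$ and $\gamma$.

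LEMMA 11. *If $\Delta=\Delta_\mu(\bar x,\bar y)$ is small enough, the solution of (28)–(29) satisfies $\Delta_+:=\Delta_\mu(x,y)\lesssim\Delta^{3/2}$.*

*Proof.* Put $\mathcal L(x)=F(x)-\nabla g(x)y_\mu$. Equations (28)–(29) can be written as

$$\mathcal L(x)-\mathcal L(x_\mu)-\nabla g(\bar x)(y-y_\mu)=(\nabla g(x)-\nabla g(\bar x))(\bar y-y_\mu),$$

$$\nabla g(\bar x)^T(x-x_\mu)+D(y-y_\mu)=-e,\qquad e_i=b_i(x_\mu,\bar x)+\frac{\mu(y_{\mu i}-\bar y_i)^2}{\bar y_i^2y_{\mu i}}.$$

We have $|\bar y_i/y_{\mu i}-1|\leqslant\Delta\leqslant1/2$ and $0\leqslant b_i\leqslant V_i$. Hence $e\geqslant0$ and $\sum_iy_{\mu i}e_i\lesssim\mu\Delta^2$. Lemma 1 for $-\nabla g_i$, together with the Cauchy–Schwarz inequality for its Jacobian, gives

$$|(\nabla g_i(x)-\nabla g_i(\bar x))^T(x-x_\mu)|\lesssim V_i(x,x_\mu)+V_i(\bar x,x_\mu).$$

Multiply the two equations by $x-x_\mu$ and $y-y_\mu$, add them, and divide by $\mu$. The result is

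$$\Delta_+^2\lesssim\Delta(\Delta_+^2+\Delta^2)+\Delta^2\Delta_+,$$

which proves the claim for small $\Delta$. □

THEOREM 3. *Let $F$ be as in Theorem 2, and let $X$ satisfy the assumptions of this section. Then a point within distance $\delta$ of $x^*$, not necessarily feasible, can be computed with*

$$O(\sqrt m\,n^\gamma\log^3n\,\log^2\Gamma)$$

*Newton steps, each of which solves a linear system of order $n$.*

*Proof.* By strong monotonicity and (26),

$$\|x_\mu\|\leqslant\|F(0)-\nabla g(0)y_\mu\|/\alpha\leqslant\Gamma^{O(1)},$$

uniformly in $\mu$. Also $|y_{\mu i}-1|\leqslant|g_i(x_\mu)|/\mu$. Fix a small constant $\kappa$. For some $\mu=\Gamma^{O(1)}$, the pair $x=0$, $y=(1,\dots,1)$ therefore satisfies $\Delta_\mu\leqslant\kappa$.

Now repeatedly multiply $\mu$ by $1-\kappa/\sqrt m$ and apply the corrector. By Lemmas 10 and 11, its exact solution has $\Delta_\mu\leqslant\kappa/2$. After $O(\sqrt m\log\Gamma)$ repetitions we reach $\mu\leqslant\Gamma^{-4}/8$. Then (26) and $\Delta_\mu\leqslant1$ give $\|x-x^*\|\leqslant\delta$.

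Throughout, $\mu$, $1/\mu$, the iterates and the numbers $1/y_{\mu i}=y_{\mu i}+g_i(x_\mu)/\mu$ are bounded by $\Gamma^{O(1)}$. The same is then true of the coefficients of each corrector equation. Computing $x$ to accuracy $\Gamma^{-O(1)}$, and $y$ from (29), thus preserves $\Delta_\mu\leqslant\kappa$. Theorem 2 bounds the cost of each such computation. □

## 6. A lower bound

We now consider arbitrary deterministic methods for the case $X=R^n$. A *query* is a pair $(x,\Sigma)$ with $\Sigma\succeq0$, and its answer is $(F_\Sigma(x),J_\Sigma(x))$. The method knows $n$, $p$ and $\Gamma$, has no other access to $F$, and may perform any computation between queries. The method of Theorem 2 is of this kind.

The hard function is a chain of powers of differences, as in the lower bounds for pointwise derivatives [22]. A single averaged Jacobian would reveal the span of the whole chain. We must therefore conceal each link exactly, by a correction small enough to preserve both convexity and the difficulty of the problem.

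Write $p=2k+1$ and $d=p+1$. Let $N\geqslant1$ satisfy $16pN^3\leqslant n$, and put $\ell=2pN^2$. For a symmetric matrix $B$ and a subspace $U$, let $B_U$ be the compression of $B$ to $U$. With $\|\cdot\|_1$ the trace norm, define

$$\phi(B)=\min\{\|B_U\|_1\mid\operatorname{codim}U\leqslant\ell\}.$$

LEMMA 12. *Let $\mathcal S$ be a space of symmetric matrices of dimension at most $N$, and let $U_0$ be a subspace of codimension at most $n/8$. There is a unit vector $e\in U_0$ with*

$$|e^TBe|\leqslant6\phi(B)/n\quad\text{for all }B\in\mathcal S. \tag{30}$$

*Proof.* By compactness of the sphere, it suffices to prove (30) with $\phi'(B)=\phi(B)+\epsilon\|B\|_1$ in place of $\phi$, for each $\epsilon>0$. The function $\phi'$ is continuous and homogeneous. Choose a basis $B_i$ of $\mathcal S$ with maximal absolute determinant in the compact set $\{\phi'\leqslant1\}$. By Cramer's rule, every $B\in\mathcal S$ equals $\sum_ic_iB_i$ with $|c_i|\leqslant\phi'(B)$.

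Intersect $U_0$ with subspaces attaining the values $\phi(B_i)$. The resulting space $U_1$ has codimension at most $n/8+N\ell\leqslant n/4$. The matrix $\sum_i|(B_i)_{U_1}|$, where $|\cdot|$ is the matrix absolute value, has trace at most $N$. Let $U_2\subseteq U_1$ be spanned by its eigenvectors with eigenvalue at most $4N/n$. Then $n_2=\dim U_2\geqslant n/2$, and

$$\|B_{U_2}\|\leqslant\frac{4N}n\phi'(B),\qquad\|(B_i)_{U_2}\|_F^2\leqslant\frac{4N}n,$$

in the operator and Frobenius norms. Intersecting $U_2$ with a subspace attaining $\phi(B)$, we obtain

$$|\operatorname{tr}B_{U_2}|\leqslant\phi(B)+\ell\|B_{U_2}\|\leqslant2\phi'(B).$$

For $e$ uniform on the unit sphere of $U_2$, the variance of $e^TB_ie$ is at most $2\|(B_i)_{U_2}\|_F^2/n_2^2$. Hence some such $e$ satisfies

$$\sum_i\Big|e^TB_ie-\frac{\operatorname{tr}(B_i)_{U_2}}{n_2}\Big|\leqslant\frac{N\sqrt{8N/n}}{n_2}\leqslant\frac1{n_2}.$$

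For this vector, $|e^TBe|\leqslant3\phi'(B)/n_2\leqslant6\phi'(B)/n$. □

LEMMA 13. *Let $(x_t,\Sigma_t)$ be at most $N$ queries. Suppose that $a^Tx_t=0$ for all $t$, and that $|a^TBa|\leqslant12\phi(B)/n$ for all $B$ in the span of the $\Sigma_t$. Then there is a homogeneous polynomial $P$ of degree $d$ such that the gradient of $(a^Tx)^d-P(x)$ gives the answer zero to each of these queries, and*

$$|P(x)|\lesssim n^{-k}\|x\|^{2k}\big((a^Tx)^2+\|x\|^2/n\big). \tag{31}$$

*Proof.* Put $\sigma_t=a^T\Sigma_ta$, and let $U$ have codimension at most $\ell$. On the compressions of the span of the $\Sigma_t$, the functional $B_U\mapsto a^TBa$ is well defined. Its norm with respect to $\|\cdot\|_1$ is at most $12/n$. By the Hahn–Banach theorem and the spectral theorem, there are an orthonormal basis $b_i$ of $U$ and numbers $|\lambda_i|\leqslant12/n$ with $\sum_i\lambda_ib_i^T\Sigma_tb_i=\sigma_t$ for all $t$.

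The polytope

$$\Big\{c\geqslant0\ \Big|\ \sum_ic_i=\dim U,\quad\sum_ic_i\lambda_ib_i^T\Sigma_tb_i=\sigma_t\text{ for all }t\Big\}$$

contains $(1,\dots,1)$, and each of its vertices has at most $N+1$ nonzero coordinates. Choose a random vertex $c$ with mean $(1,\dots,1)$, and put $q(x)=\sum_ic_i\lambda_i(b_i^Tx)^2$. Every realization of $q$ involves at most $N+1$ of the vectors $b_i$, and has Gaussian mean exactly $\sigma_t$ under $N(0,\Sigma_t)$. For fixed $x$, the mean of $|q(x)|$ over the choice of $c$ is at most $12\|x\|^2/n$.

Put $q_0(x)=(a^Tx)^2$, and construct $q_1,\dots,q_{k+1}$ successively in this way. Each time, let $U$ be the orthogonal complement of all $x_t$ and all $\Sigma_tb$, where $b$ runs through the vectors occurring in the earlier forms, including $a$. Its codimension is at most $N+N(1+k(N+1))\leqslant\ell$.

Fix a realization of these forms and a query $t$. Under $N(x_t,\Sigma_t)$, the groups of linear forms occurring in different $q_i$ are centered and uncorrelated, and hence independent. Also $\mathbf E\,q_i=\sigma_t$ and $\mathbf E\,\nabla q_i=0$. Thus the products $\Pi_j=\prod_{i\neq j}q_i$ satisfy

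$$\mathbf E\,\nabla\Pi_j=0,\qquad\mathbf E\,\nabla^2\Pi_j=\sigma_t^k\sum_{i\neq j}\nabla^2q_i.$$

Meanwhile $(a^Tx)^d$ has averaged gradient zero and averaged Hessian $(k+1)(2k+1)!!\,\sigma_t^k\nabla^2q_0$. These agree with the averaged gradient and Hessian of

$$(2k+1)!!\,\Big(\sum_{j=1}^{k+1}\Pi_j-k\Pi_0\Big).$$

Let $P$ be the mean of this polynomial over the choices of vertices. It has the required averaged derivatives. To prove (31), condition successively on the earlier forms and apply the bound on the mean of $|q_i(x)|$. □

THEOREM 4. *For each odd $p\geqslant3$ there is $c>0$ such that the following holds for all large $n$. For every deterministic method making at most $c\,n^{(p-1)/(3p+1)}$ queries, there is a convex polynomial $f$ of degree $p+1$ with these properties:*

(i) *$F=\nabla f$ has coefficients $O(1)$ and is strongly monotone with modulus $n^{-(p-1)/2}$;*

(ii) *the output of the method has distance at least $1/2$ from the zero of $F$.*

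*Proof.* Count the output as one further query, with covariance zero. Repeating it if necessary, we may assume that there are exactly $N=\lfloor c\,n^{(p-1)/(3p+1)}\rfloor+1$ queries, and that $x_N$ is the output. The exponent is less than $1/3$, so $16pN^3\leqslant n$ for large $n$.

Choose any unit vector $e_1$. On receiving query $t$, choose $e_{t+1}$ by Lemma 12. Here $\mathcal S$ is the span of $\Sigma_1,\dots,\Sigma_t$, and $U_0$ is the orthogonal complement of the vectors $e_j$, $x_j$ and $\Sigma_je_t$ for $j\leqslant t$. Put $a_t=e_t-e_{t+1}$.

The vector $a_t$ satisfies the assumptions of Lemma 13 for the queries $1,\dots,t-1$. Indeed, both $e_t$ and $e_{t+1}$ are orthogonal to their centers and satisfy (30) on the span of their covariances, and the mixed terms $e_t^T\Sigma_je_{t+1}$ vanish. Let $P_t$ be the resulting polynomial, with $P_1=0$. Answer query $t$ according to the gradient of

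$$f_t(x)=(1-e_1^Tx)^d+\sum_{j=1}^t\big((a_j^Tx)^d-P_j(x)\big)+\beta n^{-k}\|x\|^d+\tfrac12n^{-k}\|x\|^2,$$

where $\beta$ is a constant. Later terms do not change earlier answers. So all the answers are correct for $f=f_N$.

Since $\sum_j(a_j^Tx)^2\leqslant4\|x\|^2$, the bound (31) gives $|\sum_jP_j(x)|\lesssim n^{-k}\|x\|^d$. By polarization, the Hessian of this sum has norm $O(n^{-k}\|x\|^{d-2})$. Therefore, for a large enough constant $\beta$, the polynomial $\beta n^{-k}\|x\|^d-\sum_jP_j$ is convex and lies between $0$ and $2\beta n^{-k}\|x\|^d$. Thus $f$ is strongly convex with modulus $n^{-k}$. Its homogeneous parts are $O(1)$ on the unit sphere, so polarization also bounds its coefficients. This proves (i).

At the point $e_1+\dots+e_{N+1}$ all terms of the chain vanish. Hence the minimizer $x^*$ satisfies $f(x^*)\lesssim n^{-k}N^{d/2}$. On the other hand, convexity of $s\mapsto s^d$ gives

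$$f(x^*)\geqslant(1-e_1^Tx^*)^d+\sum_{j=1}^N(a_j^Tx^*)^d\geqslant(N+1)^{1-d}(1-e_{N+1}^Tx^*)^d.$$

It follows that $(1-e_{N+1}^Tx^*)^d\lesssim n^{-(p-1)/2}N^{(3p+1)/2}$. For small $c$ and large $n$ this gives $e_{N+1}^Tx^*\geqslant1/2$. The output is orthogonal to $e_{N+1}$, which proves (ii). □

REMARK 2. For these instances and $\delta=1/4$ one can take $\Gamma=n^p$, so Theorem 2 gives $O(n^\gamma\log^4n)$ queries. For convex quartics the two bounds match up to logarithms, with exponent $1/5$. As $p\to\infty$, the exponent in Theorem 4 tends to $1/3$, so no smaller exponent holds for all fixed degrees.

REMARK 3. Averaging is essential for deterministic methods. If every query has $\Sigma=0$, the same construction works with $P_j=0$, $\beta=0$ and modulus $(2n)^{-d}$, as long as $2N<n$. This is essentially the argument of [22], and it shows that $\Omega(n)$ pointwise evaluations of $F$ and $J$ are needed.

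REMARK 4. The results do not determine the exact exponent for general monotone cubic maps, which lies in $[1/5,1/4]$, or for a single degree $p\geqslant5$, which lies in $[(p-1)/(3p+1),1/3]$. Theorem 4 does not cover randomized methods, or methods which use the coefficients of $F$ in other ways. The constant in Lemma 1 is not explicit, and no claim is made about numerical performance.
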